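# How Much Serial Dependence Helps in Single Index Regression: Sharp Low-Degree Thresholds for Quasi-Associated Gaussian Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We determine how weak serial dependence changes the sample size needed to compute a functional index. The curves are Gaussian with known separable covariance, and the index lies in the span of $d$ principal components. The autocorrelations have size $d^{-\gamma}$, have either sign and decay geometrically. The link has generative exponent $k\ge3$, so independent curves are believed to require $d^{k/2}$ observations. We show that the critical sample size is $d^{\alpha^*}$, with $\alpha^*=\min\{k/2,\,1+2\gamma\nu\}$. Here $\nu=k-1$ if the inverse Hermite moment of order $k+1$ vanishes, and $\nu=k(k-2)/(k-1)$ otherwise. Above this exponent, one polynomial-time estimator is consistent for the index and the regression, without knowledge of the link. Below it, under a smoothness and positivity condition on the link, no polynomial of degree up to a small power of $d$ improves on a constant estimator.

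**Keywords:**

- *single functional index model; quasi-associated variables; functional time series; generative exponent; low-degree polynomials; cluster expansion.*

**AMS Subject Classification:**

- 62G08, 62R10, 62M10, 68Q17.

## 1. INTRODUCTION

The single functional index model explains a real response through one projection $\langle\theta,X\rangle$ of a curve. It was introduced in [12]. For independent data, the estimation of $\theta$ is studied in [1], [2] and [6], among others.

Bouzebda, Laksaci and Mohammedi [3] considered this model for time series that are quasi-associated in the sense of [5] and [11]. Their theory takes $\theta$ as known. For applications they propose a cross-validated search over combinations of $d$ basis functions with coefficients in $\{-1,0,1\}$, and they leave the estimation of $\theta$ as a prospect. They also stress the effect of the level of dependence, with independence as the most favourable case. Since their search has about $3^d$ candidates, a basic question is when it can be avoided, and how the answer varies with the level of dependence.

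For independent Gaussian covariates, Damian, Pillaud-Vivien, Lee and Bruna [9] attach to the link an integer $k$, its generative exponent. About $d$ observations suffice for exhaustive search, and $d^{k/2}$ suffice in polynomial time when $k\ge 2$. With fewer than $d^{k/2}$, low-degree polynomials cannot detect the index. See [8] and [16] for multi-index versions. On the other hand, it is known from [4] and [7] that Boolean functions can be easier to learn from a random walk than from independent inputs. We are not aware of an earlier determination of the amount of dependence needed to lower the exponent $k/2$.

The purpose of this paper is to find that amount for short-memory Gaussian curves with known separable covariance and autocorrelations of size $d^{-\gamma}$. For $k\ge 3$, the critical exponent of the sample size is

$$\alpha^*=\min\Big\{\frac k2,\ 1+2\gamma\nu\Big\},\qquad \nu\in\Big\{k-1,\ k-1-\frac1{k-1}\Big\}.\tag{1.1}$$

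It is attained by a polynomial-time estimator that does not know the link. For smooth positive link laws, it cannot be improved by low-degree polynomials, the usual proxy for efficient algorithms [15].

Two features of (1.1) should be noted. First, the generative exponent no longer determines the answer. A quadratic statistic of neighbouring curves gives $\nu=k-1$, which is optimal for even links. If the inverse Hermite moment of order $k+1$ is nonzero, a lagged linear statistic provides a faint initial direction, and amplifying it gives the smaller value of $\nu$. Second, in this last case the index can be detected long before it can be estimated (Section 5.2). The testing argument of [9] therefore cannot give (1.1), and we bound the estimation error directly.

Several tools are borrowed. The partial trace comes from [14] and [9], and tensor iteration from a weakly informative start from [17]. The lower bound starts from the cumulant inequality of Schramm and Wein [18] and uses an induction of Dobrushin [10]. Our main technical step is to control all the cumulants of the dependent index sequence given the responses, with their order in the autocorrelation, and to carry these bounds through to the estimation error.

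Section 2 describes the model and the estimator, and Section 3 lists the assumptions. The main results are in Section 4 and are discussed in Section 5. The lemmas are proved in Section 6.

## 2. MODEL AND ESTIMATOR

Let $(X_i)$ be a centred stationary Gaussian sequence in a separable Hilbert space, with

$$\operatorname{Cov}\big(\langle X_i,u\rangle,\langle X_j,v\rangle\big)=\rho_{|i-j|}\langle\Gamma u,v\rangle,\qquad\rho_0=1 .$$

The operator $\Gamma$ and the sequence $(\rho_j)$ are known. Gaussian systems are quasi-associated [19]. In the eigenbasis of $\Gamma$, the covariance coefficient used in [3] equals $|\rho_{|i-j|}|\operatorname{tr}\Gamma$ for the pair of curves $(X_i,X_j)$.

Let $\phi_1,\dots,\phi_d$ be the first eigenfunctions of $\Gamma$, scaled so that $\operatorname{Var}\langle X_1,\phi_p\rangle=1$. Put $\xi(x)=(\langle x,\phi_p\rangle)_{p\le d}$ and $\xi_i=\xi(X_i)$. Let $\Xi$ be the $n\times d$ matrix with rows $\xi_i$. Its columns are independent $N(0,\Sigma)$ vectors, where $\Sigma=(\rho_{|i-j|})$.

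The index is $\sum_{p\le d}\theta_p\phi_p$, and we identify it with the unit vector $\theta\in\mathbb R^d$. Put $Z_i=\theta\cdot\xi_i$. Given the curves, the real responses $Y_i$ are independent, and the law of $Y_i$ depends only on $Z_i$, through a fixed kernel that we call the *link law*. Thus

$$Y_i=r(Z_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i)=0 .$$

The regression operator is $r_\theta(x)=r(\theta\cdot\xi(x))$. Scores of rank larger than $d$ are independent of $(\Xi,Y_1,\dots,Y_n)$ and play no role. Let $(h_l)$ be the orthonormal Hermite polynomials, and let $\zeta_l=\mathbb E(h_l(Z_1)\mid Y_1)$ be the inverse Hermite moments.

**Definition 2.1.** The *generative exponent* [9] is $k=\min\{l\ge1:\zeta_l\neq0\}$. We say that the link is of *type I* if $\zeta_{k+1}=0$, and of *type II* otherwise. We define $\alpha^*$ by (1.1), with

$$\nu=k-1\quad\text{(type I)},\qquad \nu=\frac{k(k-2)}{k-1}\quad\text{(type II)}.$$

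**Definition 2.2.** A statistic has *degree $D$* if it is a polynomial of degree at most $D$ in the entries of $\Xi$, whose coefficients are arbitrary measurable functions of $(Y_1,\dots,Y_n)$. It may depend on the link law. A matrix has degree $D$ if each entry does. An estimator of $r_\theta$ has degree $D$ if its value at each fixed $x$ does.

We now construct the estimator. Let $L=\lceil(\log d)^{1/2}\rceil$. Extract from the sample the windows of $L+1$ consecutive observations that start at multiples of $\lceil\log d\rceil^2$. Divide them into $L+2$ blocks of $N$ windows, with $N$ as large as possible. For a window and a lag $j\le L$, write $(\xi,Y)$ for the first observation and $(\xi',Y')$ for the one $j$ steps later.

Let $t_1,t_2,\dots$ enumerate the rationals. Let ${:}P{:}=e^{-\Delta/2}P$ denote the Wick ordering of a polynomial $P(\xi)$, where $\Delta$ is the Laplacian. For an order $m\in\{3,\dots,L\}$, thresholds $t,t'\in\{t_1,\dots,t_L\}$ and $u\in\mathbb R^d$, put

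$$\begin{aligned}
V_1(u)&=\mathbb 1_{\{Y\le t\}}\;{:}(u\cdot\xi)^{m-1}\xi{:}\,,\\
V_2(u)&=\mathbb 1_{\{Y\le t\}}\;{:}(u\cdot\xi)^{a}|\xi|^{2b}\xi{:}\,,\qquad a\in\{0,1\},\quad a+2b=m-1,\\
V_3(u)&=\mathbb 1_{\{Y\le t,\,Y'\le t\}}\big((u\cdot\xi')\,\xi-\rho_j u\big),\\
V_4(u)&=\mathbb 1_{\{Y\le t',\,Y'\le t\}}\;\xi .
\end{aligned}$$

A *step* replaces $u$ by the normalized average of one of these vectors over a block (a zero average leaves $u$ unchanged). A *run* starts from a coordinate vector and makes one step on each of the blocks $1,\dots,L$, following one of the patterns

$$(V_3,V_3,\dots),\qquad(V_2,V_2,\dots),\qquad(V_2,V_1,V_1,\dots),\qquad(V_4,V_1,V_1,\dots).$$

Collect the iterates of all runs, for all $(j,m,t,t')$, in a list $\mathcal U$. It has at most $4dL^5$ elements. Let $\widehat c_{l,i}(u)$ be the average of $\mathbb 1_{\{Y\le t_i\}}h_l(u\cdot\xi)$ over block $L+1$, and choose

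$$\widehat\theta\in\arg\max_{u\in\mathcal U}\ \sum_{l,i=1}^L2^{-l-i}\,\widehat c_{l,i}(u)^2 .\tag{2.1}$$

Finally, let $\widehat r_l$ be the average of $Yh_l(\widehat\theta\cdot\xi)$ over block $L+2$, and set

$$\widehat r(x)=\sum_{l=0}^L\widehat r_l\,h_l\big(\widehat\theta\cdot\xi(x)\big).$$

The Laplacian preserves the span of the functions $(u\cdot\xi)^a|\xi|^{2b}\xi$ and $(u\cdot\xi)^a|\xi|^{2b}u$. The Wick polynomials are therefore given by a short recursion, and the procedure takes a number of arithmetic operations polynomial in $n$ and $d$.

## 3. ASSUMPTIONS AND NOTATION

Throughout, $d\to\infty$ and $n=\lfloor d^\alpha\rfloor$. The numbers $\alpha,\gamma>0$ and the link law are fixed, while $(\rho_j)$ depends on $d$. The letters $c,C$ denote positive constants, and $G$ is a standard normal variable. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the $L^2$ norm under the law of one curve. An event is *overwhelming* if its complement has probability $O(d^{-A})$ for every $A$. Let $\mathcal N=-\partial_z^2+z\,\partial_z$.

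**(H₁)** $|\rho_j|\le Cd^{-\gamma}e^{-cj}$ for all $j\ge1$, and $\max_{j\ge1}|\rho_j|\ge c\,d^{-\gamma}$.

**(H₁′)** $\sum_{j\ge1}|\rho_j|\le Cd^{-\gamma}$.

**(H₂)** $\mathbb EY_1^4<\infty$ and $3\le k<\infty$.

**(H₃)** Given $Z_1=z$, the response has a density $p_y(z)$ with respect to a σ-finite measure, and this density is $C^\infty$ in $z$. For each $j\ge0$, the quantity

$$M_j(y)=\frac{\sup_z|\mathcal N^jp_y(z)|}{\inf_zp_y(z)}$$

is such that $M_j(Y_1)$ has finite moments of all orders.

By *the prior* we mean $\theta=\sigma/\sqrt d$, with $\sigma$ uniform on $\{-1,1\}^d$ and independent of the curves. It is the analogue, in the standardized basis, of the search set of [3].

### Some comments on the assumptions

Condition (H₁) requires geometric decay, as in [3], and fixes the level of dependence. It covers autoregressions and moving averages of order one with coefficient $\pm d^{-\gamma}$. It implies (H₁′).

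Condition (H₃) is used only for the lower bound. It holds when $r'$ is a Schwartz function and the error is independent of the curve, with a Gaussian, finite Gaussian mixture or logistic law. An example is $r(z)=z^2e^{-z^2}$ with Gaussian errors, for which $k=4$ by [9]. Like every even link law, it is of type I.

Both types occur for every $k\ge3$. Take a binary response with $\mathbb P(Y_1=1\mid Z_1=z)=\frac12+\psi(z)$, where $\psi\in C_c^\infty$ and $|\psi|\le\frac14$. Then (H₃) holds, and $\zeta_l=0$ if and only if $\mathbb E[\psi(G)h_l(G)]=0$. Any finite number of these coefficients can be prescribed up to a common factor.

## 4. MAIN RESULTS

### 4.1. Consistency above the threshold

**Theorem 4.1.** *Assume* (H₁), (H₂) *and $\alpha>\alpha^*$.*

*(i) Uniformly over unit vectors $\theta$, we have $|\widehat\theta\cdot\theta|\to1$ and $\|\widehat r-r_\theta\|\to0$ in probability.*

*(ii) Under the prior, there are matrices $\widehat M$ of bounded degree such that $\mathbb E|\widehat M-\theta\theta^\top|^2\to0$.*

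Put $c_l(t)=\mathbb E[\mathbb 1_{\{Y_1\le t\}}h_l(Z_1)]$. We have $\zeta_l=0$ if and only if $c_l(t)=0$ for all rational $t$. Take $m=k$, a rational $t$ with $c_k(t)\ne0$ and, for type II, a rational $t'$ with $c_{k+1}(t')\ne0$. Take a lag $j$ maximizing $|\rho_j|$, which is bounded by (H₁). For large $d$, the estimator tries these choices. The proof rests on the following lemmas.

**Lemma 4.1.** *The joint law of the windows is within $O(d^{-A})$ of the product of their laws in total variation, for every $A$.*

We may thus treat the windows as independent. Note that $N=d^{\alpha-o(1)}$.

**Lemma 4.2.** *For unit vectors $u,w$ and $p\ge2$, each $V_i$ satisfies*

$$\mathbb EV_i(u)=\beta\,(u\cdot\theta)^a\,\theta,\qquad\big(\mathbb E|w\cdot V_i(u)|^p\big)^{1/p}\le C_p\,v_d,$$

*where $\beta$ does not depend on $u$ or $\theta$. The parameters are as follows, with $\chi$ defined by $|\beta|\sqrt{N/d}\,/v_d=d^{\chi+o(1)}$.*

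| | $a$ | order of $\lvert\beta\rvert$ | $v_d$ | $\chi$ |
|---|---|---|---|---|
| $V_1$ | $k-1$ | $1$ | $1$ | $\chi_1=(\alpha-1)/2$ |
| $V_2$ | $0$ or $1$ | $1$ | $d^{b/2}$ | $\chi_2=\chi_1-b/2$ |
| $V_3$ | $1$ | $d^{-\gamma(k-1)}$ | $1$ | $\chi_3=\chi_1-\gamma(k-1)$ |
| $V_4$ (type II) | $0$ | $d^{-\gamma k}$ | $1$ | $\chi_4=\chi_1-\gamma k$ |

**Lemma 4.3.** *Fix $\epsilon>0$. Let $\overline V$ be the average of $V_i(u)$ over a block independent of the unit vector $u$. Put $\mu=|u\cdot\theta|$ and suppose that $d^\chi\mu^a\ge d^{-1/2+3\epsilon}$. Then, on an overwhelming event,*

$$\overline V\cdot\theta=\beta(u\cdot\theta)^a\big(1+O(d^{-\epsilon})\big),$$

*and the tangent of the angle between the lines $\mathbb R\overline V$ and $\mathbb R\theta$ is at most $d^{\epsilon-\chi}\mu^{-a}$. In particular, the new value of $\mu$ is at least $\frac12\min\{1,d^{\chi-\epsilon}\mu^a\}$.*

**Proof of Theorem 4.1.** Suppose that a map with $a\ge1$ is iterated from $\mu\ge d^{-y}$, where

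$$0<y\le\tfrac12,\qquad\chi>(a-1)y .\tag{4.1}$$

Take $4\epsilon<\chi-(a-1)y$. By Lemma 4.3, each step replaces $\mu$ by at least $\min\{\frac12,d^{2\epsilon}\mu\}$. After a bounded number of steps $\mu\ge\frac12$, and one more step gives $\mu=1-o(1)$.

Some coordinate vector has $\mu\ge d^{-1/2}$. Starting from it, we reach (4.1) in each of four cases, which together cover $\alpha>\alpha^*$.

- If $\alpha>1+2\gamma(k-1)$, then $\chi_3>0$. Iterate $V_3$ with $y=\frac12$.
- If $\alpha>k/2$ and $k$ is even, then $a=1$ for $V_2$, and $\chi_2=(\alpha-k/2)/2>0$. Iterate $V_2$ with $y=\frac12$.
- If $\alpha>k/2$ and $k$ is odd, then $a=0$ for $V_2$, and $\chi_2>-\frac14$. One step of $V_2$ gives $\mu\ge d^{-1/4}$. Since $\chi_1>(k-2)/4$, we can iterate $V_1$ with $y=\frac14$.
- If the link is of type II and $1+2\gamma\nu<\alpha\le k/2$, then $(k-1)\chi_1>\gamma k(k-2)$. Equivalently, $-\chi_4<\chi_1/(k-2)$. Choose $y>0$ with $-\chi_4<y<\chi_1/(k-2)\le\frac14$. One step of $V_4$ gives $\mu\ge d^{-y}$, and we can iterate $V_1$.

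Hence, on an overwhelming event, $\mathcal U$ contains a vector with $\mu=1-o(1)$.

Given $\mathcal U$, the variable $\widehat c_{l,i}(u)$ has mean $c_l(t_i)(u\cdot\theta)^l$ and variance at most $1/N$. By Chebyshev's inequality, all these variables are within $1/L$ of their means, except with probability at most $4dL^9/N$. This tends to zero because $\alpha>1$. The criterion (2.1) is then uniformly within $o(1)$ of

$$\sum_{l,i\ge1}2^{-l-i}c_l(t_i)^2\,|u\cdot\theta|^{2l},$$

a fixed, continuous and strictly increasing function of $|u\cdot\theta|$. Therefore $|\widehat\theta\cdot\theta|\to1$.

Write $r=\sum_l r_lh_l$. Given $\widehat\theta$, the variable $\widehat r_l$ has mean $r_l(\widehat\theta\cdot\theta)^l$. Its variance is at most $C3^l/N$, by (H₂) and hypercontractivity. Thus

$$\mathbb E\big(\|\widehat r-r_\theta\|^2\mid\widehat\theta\big)\le\sum_{l\le L}r_l^2\big(1-|\widehat\theta\cdot\theta|^{2l}\big)+\frac{C3^L}N+\sum_{l>L}r_l^2 ,$$

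which tends to zero in probability. This proves (i).

For (ii), start from the first coordinate vector, for which $\mu=d^{-1/2}$ exactly. Make the bounded number of steps described above, without normalizing. Each $V_i$ is a homogeneous polynomial of degree $a$ in $u$. So the output $U$ has bounded degree, and its direction is that of the normalized iterate.

By Lemma 4.3, $|U\cdot\theta|=B(1+o(1))$ on an overwhelming event, for a deterministic $B\in[d^{-C},d^C]$. On this event, $\widehat M=UU^\top/B^2$ is within $o(1)$ of $\theta\theta^\top$. Since $\mathbb E|\widehat M|^4\le d^{C}$, the complementary event contributes $o(1)$ to the risk. □

### 4.2. The lower bound below the threshold

**Theorem 4.2.** *Assume* (H₁′), (H₂), (H₃) *and $\alpha<\alpha^*$. There is $\eta>0$ such that, under the prior and for $1\le D\le d^\eta$,*

$$\inf_{\widetilde M}\ \mathbb E|\widetilde M-\theta\theta^\top|^2\to1,\qquad\inf_{\widetilde r}\ \mathbb E\|\widetilde r-r_\theta\|^2\to\operatorname{Var}r(G),$$

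*where the infima are over estimators of degree $D$.*

These limits are the risks of the constant estimators $0$ and $\mathbb Er(G)$. Under (H₁)–(H₃), the two theorems show that $\alpha^*$ is exactly the threshold for estimating $\theta\theta^\top$ by low-degree polynomials.

We work conditionally on the responses. The first lemma extracts an additive Gaussian noise from the scores. Fix $\eta>0$ and put $s=d^{-2\eta}$.

**Lemma 4.4.** *There is a set of response vectors $\mathbf y$, of probability $1-o(1)$, on which the conditional law of $(\theta,\Xi)$ has density $1+O(1/d)$, uniformly, with respect to a law $\widetilde{\mathbb P}=\widetilde{\mathbb P}_{\mathbf y}$ having the following properties.*

*(i) With respect to the unconditional law, $\widetilde{\mathbb P}$ has density proportional to $\prod_i\pi_i(\theta\cdot\xi_i)$. Here $0<\pi_i\le2d^\eta$, $\mathbb E\pi_i(G)=1$, and $\mathbb E[\pi_i(G)h_l(G)]=0$ whenever $\zeta_l=0$.*

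*(ii) Under $\widetilde{\mathbb P}$, we can write $\Xi=\Xi^\circ+\sqrt s\,W$, where $W$ has independent standard normal entries and is independent of $(\theta,\Xi^\circ)$.*

For $Z\sim N(0,\Sigma)$ and $v\in\mathbb R^n$ near zero, define $F$ and symmetric tensors $T_m$ by

$$F(v)=\mathbb E\prod_{i=1}^n\pi_i(Z_i+v_i),\qquad\log\frac{F(v)}{F(0)}=\sum_{m\ge1}\langle T_m,v^{\otimes m}\rangle .\tag{4.2}$$

Put $e_1=k+1$ for type I and $e_1=k$ for type II. Put $e_m=k-m/2$ for $2\le m<k$, and $e_m=0$ for $m\ge k$. Since $k\ge3$, in both types

$$\nu=\min\Big\{k-1,\ e_1\,\frac{k-2}{k-1}\Big\}.\tag{4.3}$$

**Lemma 4.5.** *There is a universal constant $C_0$ with the following property. Let the $\pi_i$ be as in Lemma 4.4(i) and bounded by $M\ge1$, and put $R=1/(C_0M^2)$. If $\max_i\sum_{j\ne i}|\Sigma_{ij}|\le\delta$ for some $\delta\in(0,R]$, then for all $m\ge1$,*

$$|T_m|^2\le n\,R^{-2m}\,(\delta/R)^{2e_m}.$$

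**Lemma 4.6.** *Let $x=\sigma_1\cdots\sigma_q$ with $q\ge1$, let $\tau\in[0,1]$, and put $\Lambda=4(2D)^7/s$. For large $d$, every nonzero polynomial $f$ of degree at most $D$ satisfies*

$$\frac{\big(\widetilde{\mathbb E}[xf(\Xi)]\big)^2}{\widetilde{\mathbb E}f(\Xi)^2}\le\sum_{l=1}^D\ \max_{m_1+\dots+m_t=l}\ \prod_{a=1}^t\Big(\Lambda^{m_a}\,|T_{m_a}|^2\,d^{-1-\tau(m_a-2)/2}\Big),\tag{4.4}$$

*where the maximum is over $t\ge1$ and positive integers $m_a$.*

**Proof of Theorem 4.2.** Put

$$E_m=\alpha-1-2\gamma e_m-\tau(m-2)/2,\qquad\tau_0=\frac{2(\alpha-1)_+}{k-2}.$$

Since $\alpha<k/2$, we have $\tau_0<1$. At $\tau=\tau_0$ and for $\alpha\ge1$,

$$E_1=(\alpha-1)\frac{k-1}{k-2}-2\gamma e_1,\qquad E_2=\alpha-1-2\gamma(k-1).$$

Both are negative, by (4.3) and $\alpha-1<2\gamma\nu$. They are also negative if $\alpha<1$. Choose $\tau\in(\tau_0,1]$ close to $\tau_0$. Then $E_1$, $E_2$ and $E_k$ are negative.

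For $2\le m<k$, the number $E_m$ is an affine function of $m$. This function is negative at $m=2$, and at $m=k$ it equals $E_k-\gamma k<0$. For $m\ge k$, we have $E_m=E_k-\tau(m-k)/2$. Hence there is $\epsilon_0>0$ with $E_m\le-\epsilon_0m$ for all $m\ge1$.

Take $\eta<\min\{\gamma/2,\ \epsilon_0/(8k+34)\}$. Lemma 4.5 applies with $M=2d^\eta$ and $\delta=Cd^{-\gamma}$. We have $R^{-1}\le Cd^{2\eta}$, $\Lambda\le Cd^{9\eta}$ and $e_m\le k+1$. So, for large $d$, a factor of order $m$ in (4.4) is at most

$$\big(Cd^{(4k+17)\eta}\big)^m\,d^{E_m}\le d^{-\epsilon_0m/2}.$$

The right side of (4.4) is therefore $O(d^{-\epsilon_0/2})$. As $x^2=1$, this gives $\widetilde{\mathbb E}(f-x)^2\ge1-O(d^{-\epsilon_0/2})$. By Lemma 4.4 and the symmetry between coordinates,

$$\mathbb E\Big(f-\prod_{p\in S}\sigma_p\Big)^2\ge1-o(1)\tag{4.5}$$

uniformly over nonempty sets $S\subset\{1,\dots,d\}$ and statistics $f$ of degree $D$. Summing (4.5) over the off-diagonal entries proves the first assertion.

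For the second, consider the orthonormal functions $x\mapsto\prod_{p\in S}\xi(x)_p$. When $|S|=q$, the coefficient of $r_\theta$ on such a function is $r_q\sqrt{q!}\,d^{-q/2}\prod_{p\in S}\sigma_p$. The coefficient of an estimator $\widetilde r$ with finite risk is a statistic of degree $D$. Bessel's inequality and (4.5) give, for each fixed $Q$,

$$\mathbb E\|\widetilde r-r_\theta\|^2\ge(1-o(1))\sum_{q=1}^Q\binom dq\frac{q!}{d^q}\,r_q^2\ \longrightarrow\ \sum_{q=1}^Qr_q^2 .$$

Letting $Q\to\infty$ completes the proof. □

## 5. DISCUSSION AND APPLICATIONS

### 5.1. On the level of dependence

Under (H₁)–(H₃), dependence lowers the exponent $k/2$ exactly when $\gamma<\gamma_c$, where

$$\gamma_c=\frac{k-2}{4(k-1)}\quad\text{(type I)},\qquad\gamma_c=\frac{k-1}{4k}\quad\text{(type II)}.$$

Thus autocorrelations of size $d^{-1/4}$ never change the exponent, while any $\gamma<1/4$ lowers it for all sufficiently large $k$. The sign of the autocorrelation is irrelevant. For example, when $k=4$, the exponent is $\min\{2,1+6\gamma\}$ for type I and $\min\{2,1+16\gamma/3\}$ for type II.

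The result also measures the cost of spacing out measurements. Record a fixed autoregression with scalar coefficient $\varphi$, $0<|\varphi|<1$, once every $\lceil b\log d\rceil$ time units. Then (H₁) holds with $\gamma=b\log(1/|\varphi|)$. As $b$ increases, the exponent of the number of records needed rises linearly from $1$ until it reaches $k/2$.

### 5.2. Detection and estimation

Let the link be of type II and $\gamma<\gamma_c$. Consider testing whether the responses are independent of the curves, using the inner product of the averages of $V_4$ over two blocks. Its mean is $0$ under independence and $\beta^2$ in the model. Its variance is $O(d/N^2+\beta^2/N)$ in both cases. The test is therefore consistent once $\alpha>\frac12+2\gamma k$. Since

$$\alpha^*-\Big(\frac12+2\gamma k\Big)=\frac12-\frac{2\gamma k}{k-1}>0,$$

there is a polynomial range of sample sizes in which the index is easily detected but, under (H₃), cannot be estimated with low degree.

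### 5.3. On the scope of the results

The obstruction in Theorem 4.2 is computational. When the link is known, Lemma 4.1 and the exhaustive search of [9] give consistency for every $\alpha>1$. The theorem is unconditional for polynomials, but its extension to all polynomial-time algorithms is a conjecture, as is usual for such bounds [15]. We have not treated non-Gaussian curves, unknown or non-separable covariances, long memory, or the boundary case $\alpha=\alpha^*$.

## 6. PROOFS OF THE INTERMEDIATE RESULTS

We use standard facts on Wick polynomials, Mehler's formula and hypercontractivity, for which see [13].

### Proof of Lemma 4.1

The covariance matrix of all the scores in the windows is the sum of a block-diagonal matrix and a remainder. For large $d$, the first has eigenvalues at least $\frac12$. By (H₁), the remainder has squared Euclidean norm at most $Cnd\,e^{-c\log^2d}$. The Kullback–Leibler divergence between the two Gaussian laws is bounded by a multiple of this quantity, and Pinsker's inequality applies. The responses are generated from the scores by the same kernel under both laws, which does not increase the distance. □

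### Proof of Lemma 4.2

If $P(\xi)=\langle T,\xi^{\otimes k}\rangle$, then

$$\mathbb E\big[{:}P{:}\ h_l(\theta\cdot\xi)\big]=\mathbb 1_{\{l=k\}}\sqrt{k!}\,P(\theta),\qquad\mathbb E({:}P{:})^2\le k!\,|T|^2 .$$

For $V_1$ and $V_2$, this gives $\beta=\sqrt{k!}\,c_k(t)$. The tensor $u^{\otimes a}\otimes I^{\otimes b}\otimes w$ has norm $d^{b/2}$, and hypercontractivity gives their moment bounds. The moment bounds for $V_3$ and $V_4$ are immediate.

Write $\varrho=\rho_j$, $Z=\theta\cdot\xi$ and $Z'=\theta\cdot\xi'$. The components of $\xi$ and $\xi'$ orthogonal to $\theta$ are centred and independent of $(Z,Z',Y,Y')$. Their cross-covariance is $\varrho(I-\theta\theta^\top)$. Hence the means of $V_3$ and $V_4$ have the stated form, with

$$\beta_3=\mathbb E\big[g_t(Z)g_t(Z')(ZZ'-\varrho)\big],\qquad\beta_4=\mathbb E\big[Zg_{t'}(Z)g_t(Z')\big],$$

where $g_t(z)=\mathbb P(Y\le t\mid Z=z)$.

The $l$-th Hermite coefficient of $g_t$ is $c_l(t)$, which vanishes for $1\le l<k$. That of $zg_t(z)$ is $\sqrt l\,c_{l-1}(t)+\sqrt{l+1}\,c_{l+1}(t)$. Since $k\ge3$, Mehler's formula yields

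$$\beta_3=\big[c_0(t)^2\varrho+k\,c_k(t)^2\varrho^{k-1}+O(|\varrho|^k)\big]-\varrho\big[c_0(t)^2+O(|\varrho|^k)\big]$$

and

$$\beta_4=\sqrt{k+1}\;c_{k+1}(t')\,c_k(t)\,\varrho^k+O(|\varrho|^{k+1}).$$

The terms $c_0(t)^2\varrho$ cancel, and the stated orders follow. □

### Proof of Lemma 4.3

Take an orthonormal basis containing $\theta$. Apply Rosenthal's inequality with $p$ arbitrarily large, followed by a union bound. On an overwhelming event, every coordinate of $\overline V-\mathbb E\overline V$ is at most $d^{\epsilon/2}v_d/\sqrt N$ in absolute value. On the other hand,

$$|\beta|\mu^a=d^{\chi+o(1)}\mu^a\,v_d\sqrt{d/N}\ \ge\ d^{3\epsilon-o(1)}v_d/\sqrt N .$$

This gives the first assertion. The component of $\overline V$ orthogonal to $\theta$ has norm at most $d^{\epsilon/2}v_d\sqrt{d/N}$, which gives the bound on the angle. □

### Proof of Lemma 4.4

Fix an integer $A\ge2$ with $(2A-1)\eta\ge\alpha+1$. By (H₃) and Markov's inequality, with probability $1-o(1)$ we have $M_j(y_i)\le d^\eta$ for all $i\le n$ and $j\le A$. Almost surely, we also have $\mathbb E[p_{y_i}(G)h_l(G)]=0$ whenever $\zeta_l=0$. Fix such a vector $\mathbf y$, and let $p$ be one of the functions $p_{y_i}$.

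Let $P_t=e^{-t\mathcal N}$ be the Ornstein–Uhlenbeck semigroup, and set

$$g=\sum_{j<A}\frac{s^j\mathcal N^jp}{j!},\qquad\widetilde p=P_s\,g .$$

Since $sd^\eta\to0$, we have $g\ge p/2>0$ for large $d$.

The functions $\mathcal N^jp$, $j\le A$, are smooth and bounded. The operator $\mathcal N$ is essentially self-adjoint on $C_c^\infty$, so $p$ belongs to the Gaussian $L^2$ domain of $\mathcal N^A$. Differentiating $P_t\sum_{j<A}t^j\mathcal N^jp/j!$ in $t$ gives

$$\widetilde p-p=-\int_0^s\frac{t^{A-1}}{(A-1)!}\,P_t\,\mathcal N^Ap\ dt .$$

Hence $|\widetilde p/p-1|\le s^Ad^\eta\le1/(nd)$.

Each Hermite coefficient of $\widetilde p$ is a multiple of the corresponding coefficient of $p$, and the two functions have the same Gaussian mean. Put $\pi_i=\widetilde p_{y_i}/\mathbb Ep_{y_i}(G)$. The true conditional law has density proportional to $\prod_ip_{y_i}(\theta\cdot\xi_i)$. This proves (i) and the assertion on the density.

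For (ii), let $\Xi'=e^{-s}\Xi+\sqrt{1-e^{-2s}}\,W'$, where $W'$ is an independent standard Gaussian matrix. Reweight the law of $(\theta,\Xi,\Xi')$ proportionally to $\prod_ig_i((\Xi'\theta)_i)$, where $g_i$ is the function $g$ built from $p_{y_i}$. By Mehler's formula, the marginal law of $(\theta,\Xi)$ becomes $\widetilde{\mathbb P}$.

Before reweighting, the residual $\Xi-\mathbb E(\Xi\mid\Xi')$ is independent of $(\theta,\Xi')$. Its columns are independent and Gaussian, with covariance

$$\big(\Sigma^{-1}+(e^{2s}-1)^{-1}I\big)^{-1}\succeq sI,$$

because $\Sigma\succeq I/2$ and $s\le\frac14$ for large $d$. The weight depends only on $(\theta,\Xi')$, so these properties persist after reweighting. Splitting $\sqrt s\,W$ off the residual proves (ii). □

### Proof of Lemma 4.5

Constants in this proof are universal. Write $\Sigma=I+J$. We replace $J$ by $\lambda J$ and study $F$ on the complex domain

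$$|\lambda|\le R/\delta,\qquad\max_i|v_i|\le R .\tag{6.1}$$

*Step 1: a graph expansion.* Let $\pi_{i,l}$ be the Hermite coefficients of $\pi_i$, so that $|\pi_{i,l}|\le M$. The function

$$u_i(v)=\mathbb E\pi_i(G+v)=\sum_{l\ge0}\pi_{i,l}\,\frac{v^l}{\sqrt{l!}}$$

is entire. Use $(l+a)!\le2^{l+a}\,l!\,a!$ and $a!\le2^a(\mathbb E|G|^a)^2$. For $|v|\le1$ and $a\ge0$, these give

$$|u_i(v)-1|\le CM|v|,\qquad|u_i^{(a)}(v)|\le CM\,\mathbb E(2|G|)^a .\tag{6.2}$$

The Gaussian identity $\partial F/\partial J_{ij}=\partial^2F/\partial v_i\partial v_j$ shows that the Taylor series of $F$ in $\lambda$ is

$$F=\sum_{(a_{ij})}\ \prod_{i<j}\frac{(\lambda J_{ij})^{a_{ij}}}{a_{ij}!}\ \prod_iu_i^{(\deg i)}(v_i).\tag{6.3}$$

The sum is over loopless multigraphs on $\{1,\dots,n\}$, with edge multiplicities $a_{ij}$. Step 2 shows that it converges absolutely and uniformly on (6.1). For real $v$, the left side is real analytic in $\lambda$ as long as $I+\lambda J$ is positive definite. So (6.3) holds at the real points of (6.1) and defines a holomorphic extension of $F$.

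For a set $P$ with $|P|\ge2$, let $w(P)$ be the sum of the weights in (6.3) over connected multigraphs with vertex set $P$, the last product being restricted to $P$. Put $w(\{i\})=u_i(v_i)$. Then $F$ is the sum of $\prod_P w(P)$ over the partitions of $\{1,\dots,n\}$.

*Step 2: the connected weights.* Let $x_i=2|G_i|$ with independent standard normal $G_i$, and put $y_{ij}=|\lambda J_{ij}|x_ix_j$. If $R\le\frac18$, then $\sum_{i<j\in P}y_{ij}\le\frac14\sum_{i\in P}G_i^2$. Every connected graph contains a spanning tree. So, by (6.2), the sum of the absolute values of the terms of $w(P)$ is at most

$$(CM)^{|P|}\ \mathbb E\sum_{\substack{\text{connected simple}\\ \text{graphs on }P}}\ \prod_{ij}\big(e^{y_{ij}}-1\big)\ \le\ (CM)^{|P|}\sum_{\text{trees on }P}\mathbb E\Big[\prod_{ij}y_{ij}\prod_{i\in P}e^{G_i^2/4}\Big],$$

where $\prod_{ij}$ runs over the edges.

Root the trees at a given vertex $i$. We have $\mathbb E[(2|G|)^ae^{G^2/4}]\le C^a(a-1)!$ for $a\ge1$. Thus a vertex with $b$ children contributes at most $C^{b+1}b!$. The factors $b!$ count the orderings of the children, so they turn the sum into a sum over labelled plane trees. There are at most $4^t$ unlabelled plane trees with $t$ vertices. Summing the labels from the leaves inward gives a factor at most $R$ for each edge. Hence

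$$\sum_{P\ni i,\ |P|=t}|w(P)|\le(CM)^tR^{t-1},\qquad t\ge2.$$

For $C_0$ large enough, we obtain on (6.1)

$$|u_i(v_i)-1|\le\tfrac14,\qquad\sum_{P\ni i,\ |P|\ge2}2^{|P|-1}|w(P)|\le\tfrac14 .\tag{6.4}$$

*Step 3: absence of zeros.* Let $F_S$ be the sum (6.3) restricted to the vertex set $S$, with $F_\emptyset=1$. For $i\in S$,

$$F_S=u_i(v_i)\,F_{S\setminus\{i\}}+\sum_{i\in P\subset S,\ |P|\ge2}w(P)\,F_{S\setminus P}.$$

As in [10], we prove by induction on $|S|$ that $F_S\ne0$ and $|F_S/F_{S\setminus\{i\}}-1|\le\frac12$. The induction hypothesis gives $|F_{S\setminus P}/F_{S\setminus\{i\}}|\le2^{|P|-1}$, and (6.4) completes the step.

We can therefore expand $\log F=\sum_\omega f_\omega(\lambda)v^\omega$ on (6.1), where $\omega$ is a multi-index. The function $F_{\{1,\dots,n\}\setminus\{i\}}$ does not depend on $v_i$. So the coefficients with $\omega_i\ge1$ are also those of $\log(F/F_{\{1,\dots,n\}\setminus\{i\}})$, whose modulus is at most $1$. Parseval's identity on the torus of radius $R$, summed over $i$, gives

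$$\sum_{|\omega|=m}|f_\omega(\lambda)|^2\le nR^{-2m},\qquad m\ge1,\quad|\lambda|\le R/\delta .\tag{6.5}$$

*Step 4: the order of vanishing.* Expand (6.3) in $v$. Each term is indexed by a multi-index $\omega$ and a multigraph with $e$ edges, and is proportional to $\lambda^ev^\omega$. Call $\omega_i+\deg i$ the load of vertex $i$. The term vanishes unless every load is $0$ or at least $k$. For type I, it also vanishes if some load equals $k+1$.

Loads add when terms are multiplied, and $k+1<2k$. The same restrictions therefore apply to the terms of $\log F$.

Consider such a term with $1\le|\omega|=m<k$. A vertex with $\omega_i\ge1$ has load at least $k>m$, so it carries an edge. At least two vertices thus have positive load, and the total load satisfies $m+2e\ge2k$. This gives $e\ge k-m/2$, and $e\ge k$ when $m=1$.

If $m=1$ and $e=k$, the total load is $2k+1<3k$. The positive loads must then be exactly $k$ and $k+1$, which is excluded for type I. In all cases, $f_\omega$ vanishes at $\lambda=0$ to order at least $e_m$.

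Apply the Schwarz lemma to the vector $(f_\omega(\lambda))_{|\omega|=m}$, using (6.5). It gives $\sum_{|\omega|=m}|f_\omega(1)|^2\le nR^{-2m}(\delta/R)^{2e_m}$. Finally, $|T_m|^2=\sum_{|\omega|=m}|f_\omega(1)|^2\,\omega!/m!$ is at most this sum. □

### Proof of Lemma 4.6

For polynomials in the entries of an $n\times d$ matrix $A$, use the norm $\|\sum_\omega c_\omega A^\omega\|_*^2=\sum_\omega\omega!\,c_\omega^2$. For any tensor $T$ of order $l$, we have $\|\langle T,A^{\otimes l}\rangle\|_*\le\sqrt{l!}\,|T|$, with equality if $T$ is symmetric.

*Step 1: the cumulant inequality.* This step is the argument of [18]. Expand

$$K(A)=\frac{\widetilde{\mathbb E}\big[x\,e^{\langle A,\Xi\rangle}\big]}{\widetilde{\mathbb E}\,e^{\langle A,\Xi\rangle}}=\sum_\omega\frac{\kappa_\omega}{\omega!}A^\omega,$$

and let $K_l$ be its homogeneous part of degree $l$. Multiplying by the denominator and comparing coefficients shows that

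$$\widetilde{\mathbb E}[xf(\Xi)]=\sum_\omega\frac{\kappa_\omega}{\omega!}\,\widetilde{\mathbb E}\,\partial^\omega f(\Xi)$$

for every polynomial $f$. By Lemma 4.4(ii), Jensen's inequality and the Hermite expansion of $\widetilde{\mathbb E}(f(\Xi)\mid W)$,

$$\widetilde{\mathbb E}f(\Xi)^2\ge\sum_\omega\frac{s^{|\omega|}}{\omega!}\big(\widetilde{\mathbb E}\,\partial^\omega f(\Xi)\big)^2 .$$

By the Cauchy–Schwarz inequality, the left side of (4.4) is at most $\sum_{l\le D}s^{-l}\|K_l\|_*^2$.

*Step 2: reduction to the signs.* Tilting the Gaussian law of $\Xi$ by $e^{\langle A,\Xi\rangle}$ translates it by $\Sigma A$. Lemma 4.4(i) therefore gives $K(A)=\overline K(\Sigma A)$, where

$$\overline K(B)=\frac{\mathbb E_\sigma[x\,e^{\Psi}]}{\mathbb E_\sigma\,e^{\Psi}},\qquad\Psi=\log\frac{F(B\theta)}{F(0)},$$

and $\sigma$ is uniform. Since $\Sigma\preceq2I$ for large $d$, we have $\|K_l\|_*^2\le4^l\|\overline K_l\|_*^2$. Writing $B_j$ for the columns of $B$, (4.2) gives

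$$\Psi=\sum_{m\ge1}d^{-m/2}\sum_{j_1,\dots,j_m}\langle T_m,B_{j_1}\otimes\dots\otimes B_{j_m}\rangle\ \sigma_{j_1}\cdots\sigma_{j_m}.$$

As a formal series, $\overline K=\sum_{t\ge1}\operatorname{cum}(x,\Psi,\dots,\Psi)/t!$, with $t$ copies of $\Psi$. The term $t=0$ is $\mathbb Ex=0$.

Thus $\overline K_l$ is a sum over compositions $m_1+\dots+m_t=l$ and tuples $\mathbf j_a\in\{1,\dots,d\}^{m_a}$, $a\le t$. Each summand is the product of three factors:

- the number $d^{-l/2}/t!$;
- a polynomial in $B$ of norm at most $\sqrt{l!}\prod_a|T_{m_a}|$;
- the joint cumulant of $x$ and the $t$ corresponding products of signs.

By the moment–cumulant formula, the last factor is at most $(t+1)^{t+1}\le(2l)^{2l}$ in absolute value.

*Step 3: counting.* Let $V$ be the set of indices larger than $q$ that occur in the tuples. A nonzero cumulant imposes two constraints.

First, each index occurs an even number of times in $(1,\dots,q,\mathbf j_1,\dots,\mathbf j_t)$. Otherwise, changing one sign would change the sign of the cumulant. Hence each of $1,\dots,q$ occurs in the tuples, and $2|V|+q\le l$.

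Second, the hypergraph with edges $\{1,\dots,q\},\mathbf j_1,\dots,\mathbf j_t$ is connected. Otherwise, the variables would split into two independent groups. Adding the edges in a connected order shows that $|V|\le\sum_a(m_a-1)=l-t$.

Taking a convex combination of these two bounds, we obtain

$$|V|-l\le-\frac{\tau l}2-(1-\tau)t=\sum_{a=1}^t\Big(-1-\frac{\tau(m_a-2)}2\Big).\tag{6.6}$$

Summands with different sets $V$ involve different sets of columns of $B$, so they are orthogonal for $\|\cdot\|_*$. For a given $V$, there are at most $2^l$ compositions and $(|V|+q)^l\le l^l$ choices of tuples. There are at most $d^{|V|}$ sets of a given size, and at most $l$ possible sizes. We use the triangle inequality for each $V$, orthogonality between different $V$, and (6.6). Since $l\,\big(2^ll^l(2l)^{2l}\big)^2\,l!\le(2l)^{7l}$, this yields

$$\|\overline K_l\|_*^2\le(2l)^{7l}\max_{m_1+\dots+m_t=l}\ \prod_{a=1}^t\Big(|T_{m_a}|^2\,d^{-1-\tau(m_a-2)/2}\Big).$$

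Together with Steps 1 and 2, this proves (4.4). □
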